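# Speed of an inertial dynamical system with geometric damping. Comparison with linear potentials

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Phi$ be a convex function on a Hilbert space. The system $\ddot x+\alpha\dot x+\beta\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0$ is known to be a convex steepest descent in two variables when $\alpha\beta>1$. We show that the speed estimates of steepest descent have counterparts for $\alpha\beta<1$, where this structure is lost. For all $\alpha>0$, $\beta\ge0$, the solution with $x(0)=x_0$, $\dot x(0)=-\beta\nabla\Phi(x_0)$ satisfies
$$|\dot x(t)|\le \alpha^{-1}\big(1-(1-\alpha\beta)e^{-\alpha t}\big)|\nabla\Phi(x_0)|,$$
with equality for linear $\Phi$. For $\alpha\beta<1$ and any initial velocity, $\dot x(t)$ converges strongly. If moreover $\Phi$ has a minimizer, the velocity and the gradient are $o(1/t)$, and this rate is optimal. For $\beta>0$ the results extend to proper lower semicontinuous convex functions. For $\beta=0$ (the heavy ball), $\nabla\Phi$ is assumed Lipschitz continuous on bounded sets.

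**Keywords:** dynamical systems in optimization, Hessian-driven damping, heavy ball with friction, monotonicity formula, comparison principle.

## 1. Introduction

Let $\Phi$ be a convex function on a real Hilbert space $H$, smooth for the moment, and set $S=\operatorname{argmin}\Phi$. We are concerned with the speed of the solutions of
$$\text{(DIN)}\qquad \ddot x(t)+\alpha\dot x(t)+\beta\nabla^2\Phi(x(t))\dot x(t)+\nabla\Phi(x(t))=0,$$
where $\alpha>0$ and $\beta\ge 0$ (see Alvarez-Attouch-Bolte-Redont, 2002). The value $\beta=0$ gives the heavy ball with friction, (HBF).

Attouch, Bolte and Redont (2002) observed that for $\alpha\beta>1$ this system is the continuous steepest descent of a convex energy
$$\Psi_{a,b}(x,y)=\frac1{b^2}\Phi(x)+\frac12|ax+by|^2,$$
and they deduced convergence from this fact. The same observation gives information on the speed. Along a convex steepest descent the speed never increases (Brézis, 1973). Hence it is bounded by the initial slope, and it is $o(1/t)$ if there is a minimizer. This suggests the following question.

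*Do these speed estimates depend on the gradient structure, or do they persist for $\alpha\beta<1$, down to the heavy ball?*

There is reason for doubt. For $\alpha\beta<1$ the solutions may oscillate and may meet slopes much steeper than the initial one. Moreover, in dimension at least two, no norm of the phase velocity is nonincreasing for all convex $\Phi$ (Proposition 2.1).

The known estimates are also weaker. The two papers just cited show that $\dot x$ and $\nabla\Phi(x)$ are square integrable, and tend to zero along bounded solutions. For (HBF) with a general convex $\Phi$ and $S\ne\emptyset$, the best pointwise estimate we know of is $|\dot x(t)|=o(1/\sqrt t)$ (Attouch-Boţ-Hulett-Nguyen, 2025). It comes from bounding the kinetic energy by the total energy. The dissipation of energy gives the order $1/t$ only in the mean, which does not exclude short bursts of speed. For quadratic $\Phi$ the order $1/t$ follows from spectral calculus.

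We prove that the estimates do persist, under the hypotheses $(\mathcal H)$ of Section 2.

- Among all convex potentials with a given initial slope, the linear one gives the largest speed, at every time, to a trajectory released from rest (Theorem 3.1). For $\beta>0$, "rest" means $\dot x(0)+\beta\nabla\Phi(x(0))=0$. In particular, a heavy ball released on a convex potential never exceeds the terminal speed corresponding to its initial slope.
- If $\alpha\beta<1$ and $S\neq\emptyset$, the velocity and the gradient are $o(1/t)$ (Theorem 4.1). No better rate holds in general (Proposition 4.2).
- If $\alpha\beta<1$, the velocity converges strongly, even when $\Phi$ is unbounded from below (Theorem 4.2).

The tool is a monotonicity formula in which time runs backwards from the instant of observation (Lemma 2.1). It is a weighted integral of the convexity inequalities between the current point and the earlier ones. This general device underlies the multipliers of Zames and Falb (1968) and the performance estimation method of Drori and Teboulle (2014). Estimates centred at the terminal point were used by Kim and Fessler (2021) and by Suh, Roh and Ryu (2022), for methods whose coefficients are tuned to a prescribed final time. Here the system is autonomous, and the weights are obtained from the motion in a linear potential.

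## 2. From steepest descent to a monotonicity formula

We assume throughout that

$(\mathcal H)$ $\alpha>0$, $\beta\ge0$, and $\Phi:H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. If $\beta=0$, then $\Phi$ is moreover finite and differentiable, with $\nabla\Phi$ Lipschitz continuous on bounded sets.

We use a form of (DIN) without Hessian, in which the gradient is evaluated at an extrapolated point (see Alecsa-László-Pinţa, 2021).

DEFINITION 2.1 *A trajectory is a function $z\in\mathcal C^1([0,+\infty[;H)$, with $\dot z$ locally Lipschitz continuous on $[0,+\infty[$, such that*
$$x:=z+\beta\dot z,\qquad g:=-\ddot z-\alpha\dot z$$
*satisfy $g(t)\in\partial\Phi(x(t))$ almost everywhere. A time $t>0$ is regular if $\ddot z(t)$ exists and this inclusion holds. The trajectory is released from rest if $\dot z(0)=0$.*

Pointwise statements on $\dot x$ and $g$, including limits, refer to regular times. When $\Phi$ is $\mathcal C^1$, all positive times are regular.

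If $\Phi$ is $\mathcal C^2$, applying $1+\beta\frac d{dt}$ to the equation for $z$ shows that $x$ solves (DIN). Conversely, if $\alpha\beta\ne1$, every solution of (DIN) is obtained in this way, with
$$z=x-\frac{\beta}{1-\alpha\beta}\big(\dot x+\beta\nabla\Phi(x)\big).$$

For $\beta>0$, the pair $(x,z)$ solves
$$\dot x+\beta\partial\Phi(x)\ni\frac{1-\alpha\beta}{\beta}(x-z),\qquad \dot z=\frac1\beta(x-z). \tag{1}$$
This is a Lipschitz perturbation of a maximal monotone evolution. There is therefore a unique trajectory for any $x(0)\in\operatorname{dom}\partial\Phi$ and $z(0)\in H$ (Brézis, 1973, Ch. III). For $\beta=0$, existence follows from the Cauchy–Lipschitz theorem. Blow-up is excluded because $\frac12|\dot x|^2+\Phi(x)$ is nonincreasing and $\Phi$ has an affine minorant. In all cases $\Phi\circ x$ is locally absolutely continuous, with derivative $\langle g,\dot x\rangle$ (Brézis, 1973, Lemma 3.3).

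The change of time $t\mapsto\alpha t$ replaces $(\alpha,\beta,\Phi)$ by $(1,\alpha\beta,\Phi/\alpha^2)$. **We take $\alpha=1$ in the rest of this section and in all proofs.** Set
$$v=\dot z,\qquad\theta=1-\beta,\qquad q(t)=1-e^{-t},\qquad K(t)=1-\theta e^{-t}.$$
Then
$$\dot v+v=-g,\qquad \dot x=v+\beta\dot v=\theta v-\beta g, \tag{2}$$
$$K=\beta+\theta q=q+\beta e^{-t},\qquad K+K'=1,\qquad K''=-K'. \tag{3}$$
For the linear potential $\langle g_0,\cdot\rangle$, the trajectories released from rest have $v=-qg_0$ and $\dot x=-Kg_0$.

We first show that the argument available for $\beta>1$ cannot be extended by a change of norm.

PROPOSITION 2.1

(i) *If $\beta>1$, then $|\dot x|^2+(\beta-1)|v|^2$ is nonincreasing along every trajectory.*

(ii) *If $\beta<1$ and $\dim H\ge2$, there is no norm $N$ on $H\times H$ such that $N(v,\dot v)$ is nonincreasing along all trajectories of all smooth convex potentials.*

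*Proof.* (i) This is the reformulation of Attouch, Bolte and Redont (2002). By (1), the pair $(x,y)$ with $y=\sqrt{\beta-1}\,z$ follows the steepest descent of
$$\beta\Phi(x)+\frac1{2\beta}\big|\sqrt{\beta-1}\,x-y\big|^2.$$
Its speed is nonincreasing by Brézis (1973, Th. 3.1).

(ii) Suppose that $N$ exists. We work in a plane of $H$, identified with $\mathbb C$. For $\Phi(x)=\frac12\langle Qx,x\rangle+\langle h,x\rangle$, with $Q$ symmetric and positive semidefinite, we have
$$\ddot v+\dot v+Q(v+\beta\dot v)=0. \tag{4}$$
The choice of $h$ makes $(v(0),\dot v(0))$ arbitrary. Hence $N(v,\dot v)$ is nonincreasing for all solutions of (4). By piecewise constant approximation, this remains true when $Q$ depends continuously on $t$.

The number $\mu=-(\sigma^2+\sigma)/(1+\beta\sigma)$ has real part $(1-\beta)/(1+\beta^2)>0$ at $\sigma=i$. Choose $\sigma$ near $i$ with $\operatorname{Re}\sigma>0$ and $\operatorname{Re}\mu>0$. Set
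$$v(t)=e^{\sigma t},\qquad w=(1+\beta\sigma)v,\qquad Q(t)u=\frac{\langle\mu w,u\rangle}{\langle\mu w,w\rangle}\,\mu w .$$
Then $Q(t)$ is symmetric and positive semidefinite, and $Qw=\mu w$. So the unbounded function $v$ solves (4), a contradiction. ∎

We now construct the substitute for (i). Let $\beta<1$. Fix a trajectory, a regular time $T$ and a parameter $\lambda\in[0,e^{-T}]$. A prime denotes differentiation with respect to the backward time $\tau\in\,]0,T]$. Put
$$X(\tau)=x(T)-x(T-\tau),\qquad V(\tau)=v(T-\tau),$$
$$\Delta(\tau)=\Phi(x(T-\tau))-\Phi(x(T)).$$
By (2), $V-V'=-g(T-\tau)$. Hence, almost everywhere,
$$X'=V-\beta V',\qquad \Delta'=\langle V-V',X'\rangle,\qquad J:=\langle V-V',X\rangle-\Delta\ge0. \tag{5}$$
The last inequality expresses the convexity of $\Phi$.

We compare $V$ and $X$ with the scalar profiles of a motion in a linear potential of unit slope, namely
$$p(\tau)=1-\lambda e^\tau,\qquad \psi(\tau)=\tau-\theta\lambda(e^\tau-1).$$
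Set also $m=\psi+\beta p$ and $\kappa=1-\theta\lambda>0$. The function $p$ is nonnegative and nonincreasing, $\psi$ is positive on $]0,T]$, and
$$\psi'=p-\beta p',\qquad m'=p,\qquad p-Kp'=\psi'(0)=\kappa. \tag{6}$$
Here and in the next lemma, $K$ and $q$ are evaluated at $\tau$. Finally, define
$$\xi=\frac X\psi,\qquad W=\frac K\psi,\qquad G=\frac{\theta q}{m},$$
$$M=2W\Delta-\kappa|\xi|^2+2K'\langle V,\xi\rangle+G\,|V-p\xi|^2 . \tag{7}$$

LEMMA 2.1 (monotonicity formula) *With the above notation,*

(i) $M'\ge-2W'J$ *almost everywhere on $]0,T]$;*

(ii) $\liminf_{\tau\to0}M(\tau)\ge|\dot x(T)|^2/\kappa$.

*Consequently, if $W$ is nonincreasing on $]0,\tau]$, then*
$$|\dot x(T)|^2\le\kappa M(\tau). \tag{8}$$

*Proof.* (i) Set $A=V-p\xi$, $B=V'-p'\xi$, $D=A-\beta B$, and $k=\theta q=K-\beta$. From (5) and (6),
$$\psi\xi'=D,\qquad \psi A'=\psi B-pD=mB-pA. \tag{9}$$
Since $WX=K\xi$ and $K''=-K'$,
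$$(W\Delta)'=-W'J+\langle V-V',K'\xi+K\xi'\rangle,$$
$$\big(K'\langle V,\xi\rangle\big)'=-K'\langle V-V',\xi\rangle+K'\langle V,\xi'\rangle .$$
Add these identities and subtract $\kappa\langle\xi,\xi'\rangle$. Using $K+K'=1$ and $V-KV'-\kappa\xi=A-KB$, we obtain
$$\Big(W\Delta+K'\langle V,\xi\rangle-\frac\kappa2|\xi|^2\Big)'=-W'J+\frac1\psi\langle A-KB,D\rangle .$$
Now $\langle A-KB,D\rangle=|D|^2-k\langle A,B\rangle+\beta k|B|^2$, while (9) gives
$$\Big(\frac G2|A|^2\Big)'=\frac{G'}2|A|^2+\frac1\psi\big(k\langle A,B\rangle-Gp|A|^2\big).$$
The terms in $\langle A,B\rangle$ cancel in the sum. Moreover, $\psi/m=1-\beta p/m$ and $k'/k=1/(e^\tau-1)$. Therefore $Gp-\frac12\psi G'=kF(p/m)$, where
$$F(\sigma)=\sigma+\frac12(1-\beta\sigma)\Big(\sigma-\frac1{e^\tau-1}\Big).$$
We have thus proved the identity
$$\frac12M'=-W'J+\frac1\psi\Big(|D|^2+\beta k|B|^2-kF(p/m)\,|A|^2\Big). \tag{10}$$
As $A=D+\beta B$ and $K=k+\beta$,
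$$K\big(|D|^2+\beta k|B|^2\big)-k|A|^2=\beta|D-kB|^2\ge0 .$$
It is therefore enough to check that $KF(p/m)\le1$.

Since $\psi'\ge p$ and $p$ is nonincreasing, $\psi\ge\tau p$. Hence $0\le p/m\le1/(\tau+\beta)$. The function $F$ is increasing on this interval, because $F'(\sigma)\ge\frac32-\beta\sigma>0$ there. The inequality $\tanh(\tau/2)\le\tau/2$ may be written in either of the forms
$$\frac\tau{e^\tau-1}\ge1-\frac\tau2,\qquad \Big(1+\frac\tau2\Big)q\le\tau .$$
The first form yields
$$F(p/m)\le\frac1{\tau+\beta}\Big[1+\frac12\Big(\frac\tau{\tau+\beta}-\frac\tau{e^\tau-1}\Big)\Big]\le\frac{1+\tau/4}{\tau+\beta}.$$
The second, with $K=q+\beta e^{-\tau}$, yields $(1+\tau/2)K\le\tau+\beta$. This proves (i).

(ii) Since $g(T)\in\partial\Phi(x(T))$, we have $\Delta\ge-\langle g(T),X\rangle$. Thus
$$M\ge2\langle K'V-Kg(T),\xi\rangle-\kappa|\xi|^2 .$$
As $\tau\to0$, $\xi$ tends to $\dot x(T)/\kappa$, and $K'V-Kg(T)$ tends to $\theta v(T)-\beta g(T)=\dot x(T)$. This gives (ii).

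Finally, (8) follows from (i), (ii) and $J\geq0$, since $M$ is locally absolutely continuous on $]0,T]$. ∎

Two values of the parameter will be used. For $\lambda=e^{-T}$ the reference motion starts from rest, and for $\lambda=0$ it is uniform.

## 3. Comparison with linear potentials

THEOREM 3.1 *Assume $(\mathcal H)$, with no restriction on $\alpha\beta$. Consider a trajectory released from rest at $x(0)=x_0$, and let $g_0\in\partial\Phi(x_0)$. Then, at every regular time,*
$$|\dot x(t)|\le\frac{1-(1-\alpha\beta)e^{-\alpha t}}{\alpha}\,|g_0| .$$
*Equality holds at all times when $\Phi=\langle g_0,\cdot\rangle$.*

*Proof.* The case of equality was noted after (3). Fix a regular time $T$. We have to prove that $|\dot x(T)|\le K(T)|g_0|$.

a) *The case $\beta\ge1$.* For $h>0$, let $a_h(t)=|x(t+h)-x(t)|$ and $b_h(t)=|z(t+h)-z(t)|$. By (1) and the monotonicity of $\partial\Phi$, almost everywhere,
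$$\dot a_h\le\frac{\beta-1}\beta(b_h-a_h),\qquad \dot b_h\le\frac1\beta(a_h-b_h).$$
The off-diagonal coefficients are nonnegative. Hence $(a_h,b_h)$ is dominated by the solution of the corresponding system of equalities, and that solution is nondecreasing in its initial data.

Monotonicity also gives $\frac d{dt}|x-x_0|\le|\theta||v|+\beta|g_0|$. Since $v(0)=0$, we get $a_h(0)\le\beta|g_0|h+o(h)$ and $b_h(0)=o(h)$. The solution of the system of equalities with initial data $(\beta,0)$ is $(K,q)$. Dividing by $h$ and letting $h\to0$ gives the result.

b) *The weight $W$ when $\beta<1$.* From now on $\beta<1$. We apply Lemma 2.1 with $\lambda=e^{-T}$, so that
$$p(\tau)=q(T-\tau),\qquad\psi'(\tau)=K(T-\tau),\qquad\kappa=K(T).$$
The sign of $W'$ is that of $n=K'\psi-K\psi'$. By (3),
$$n(0)=-\beta\kappa,\qquad (e^\tau n)'=e^\tau K(\tau)\big(1-2K(T-\tau)\big). \tag{11}$$
Let $\tau_1$ be the largest number in $[0,T]$ such that $n\le0$ on $[0,\tau_1]$.

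Suppose first that $\tau_1=T$. We have $V(T)=0$, $p(T)=0$ and $\Delta(T)\le-\langle g_0,X(T)\rangle$. Hence
$$M(T)\le-2\kappa\langle g_0,\xi(T)\rangle-\kappa|\xi(T)|^2\le\kappa|g_0|^2,$$
and (8) gives the result.

Suppose now that $t_1:=T-\tau_1>0$. The maximality of $\tau_1$ and (11) imply
$$n(\tau_1)=0,\qquad K(t_1)\le\tfrac12. \tag{12}$$
The lemma only covers the time interval $[t_1,T]$, so we treat $[0,t_1]$ separately.

c) *The initial interval.* Set
$$d=v+qg_0,\qquad\ell=\langle g_0,d\rangle,\qquad J_0=\Phi(x)-\Phi(x_0)-\langle g_0,x-x_0\rangle\ge0 .$$
By (2) and (3), $g-g_0=-(\dot d+d)$ and $\dot x=d+\beta\dot d-Kg_0$. We integrate $\dot J_0=\langle g-g_0,\dot x\rangle$, using $d(0)=0$, and find
$$K\ell-\Lambda=J_0+\frac{1+\beta}2|d|^2+\int_0^t\big(|d|^2+\beta|\dot d|^2\big),\qquad \Lambda(t):=\int_0^t(K'-K)\ell . \tag{13}$$
In particular $K\ell\ge\Lambda$. On $[0,t_1]$ we have $K'-K=1-2K\ge0$, so $K\dot\Lambda\ge(K'-K)\Lambda$. This means that $e^t\Lambda/K$ is nondecreasing on $]0,t_1]$. Its limit at $0$ is zero, since $\Lambda=o(t)$ and $K\ge q$. Hence $\Lambda(t_1)\ge0$. Then (13) and the Cauchy–Schwarz inequality give
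$$K(t_1)\ell(t_1)-J_0(t_1)\ge\Big(\frac12+\frac\beta{t_1}\Big)|d(t_1)|^2 . \tag{14}$$

If $\tau_1=0$, then $\beta=0$ by (11) and (12), and $t_1=T$. In this case (14) yields directly
$$|\dot x(T)|^2=K(T)^2|g_0|^2-2K(T)\ell(T)+|d(T)|^2\le K(T)^2|g_0|^2 .$$

d) *Matching the two estimates.* There remains the case $0<\tau_1<T$. Below, $d,\ell,J_0,q$ are evaluated at $t_1$, and $X,\Delta,\xi,W,G$ at $\tau_1$. We have $V(\tau_1)=d-qg_0$ and $p(\tau_1)=q$, together with
$$K'(\tau_1)=WK(t_1),\qquad K(\tau_1)+qK'(\tau_1)=\kappa,\qquad G\le W. \tag{15}$$
The first relation is $n(\tau_1)=0$. The other two follow from the definitions.

The inequality $\Phi(x(T))\ge\Phi(x_0)+\langle g_0,x(T)-x_0\rangle$ reads $\Delta\le J_0-\langle g_0,X\rangle$. Insert it in (7) and set $\eta=\xi+g_0$. By (15),
$$M(\tau_1)\le\kappa|g_0|^2-\kappa|\eta|^2+W\Big[2J_0-2K(t_1)\ell+2K(t_1)\langle d,\eta\rangle+|d-q\eta|^2\Big].$$
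By (14) and $K(t_1)-q=\beta e^{-t_1}$, the bracket is at most
$$-\frac{2\beta}{t_1}|d|^2+2\beta e^{-t_1}\langle d,\eta\rangle+q^2|\eta|^2\le\Big(\frac\beta2t_1e^{-2t_1}+q^2\Big)|\eta|^2\le qK(t_1)|\eta|^2 .$$
The last step uses $t_1e^{-t_1}\le q$. By (15), $WqK(t_1)=qK'(\tau_1)\le\kappa$. Therefore $M(\tau_1)\le\kappa|g_0|^2$, and (8) completes the proof. ∎

EXAMPLE. The theorem cannot be reduced to a bound $|g(t)|\le|g_0|$, which is false. Take $\alpha=1$, $0<\beta<1$, $H=\mathbb R$, with $\Phi(x)=x$ for $x\ge0$ and $\Phi(x)=+\infty$ otherwise. The trajectory released from rest at $x_0>0$ reaches $x=0$ at some time $t_0$ and stays there. Just after $t_0$, (2) shows that $|g|$ is close to $(1-\beta)q(t_0)/\beta$. This is arbitrarily large for small $\beta$, whereas $g_0=1$.

## 4. Asymptotic behaviour of the velocity in general

In this section the initial velocity is arbitrary and $\alpha\beta<1$. We denote by $\Phi^*$ the Fenchel conjugate of $\Phi$.

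PROPOSITION 4.1 *Assume $(\mathcal H)$ with $\alpha=1$ and $\beta<1$. Let $s$ be a regular time, $0\le t<s$ and $\tau=s-t$. Write $K=K(\tau)$, $K'=K'(\tau)$ and $G=\theta q(\tau)/(\tau+\beta)<1$. Then, for every $w\in\operatorname{dom}\Phi^*$,*
$$|\dot x(s)|^2\le\frac{2K}\tau\Big(\Phi(x(t))+\Phi^*(w)-\langle w,x(t)\rangle\Big)+G|v(t)|^2+\frac{|Kw+(G-K')v(t)|^2}{1-G}. \tag{16}$$

*Proof.* Apply Lemma 2.1 with $T=s$ and $\lambda=0$, so that $p=\kappa=1$ and $\psi=\tau$. The weight $W=K/\tau$ is nonincreasing, since $K$ is concave and $K(0)\ge0$. Hence (8) holds. Fenchel's inequality at $x(s)$ gives
$$\Delta\le\Phi(x(t))+\Phi^*(w)-\langle w,x(t)\rangle-\tau\langle w,\xi\rangle .$$
After substitution in (7), the terms containing $\xi$ are
$$-2\langle Kw+(G-K')v(t),\xi\rangle-(1-G)|\xi|^2.$$
Their maximum over $\xi$ is the last term of (16). ∎

THEOREM 4.1 (decay of the velocity and of the gradient) *Assume $(\mathcal H)$, $\alpha\beta<1$ and $\inf\Phi>-\infty$. For any trajectory, set*
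$$E(t)=\Phi(x(t))-\inf\Phi+\frac{1-\alpha\beta}2|\dot z(t)|^2 .$$

(i) *If $t\ge0$ and $s\ge t+2/\alpha$, then*
$$|\dot x(s)|^2\le\frac{4E(t)}{\alpha(s-t)}.$$

(ii) *If $S\ne\emptyset$ and $t\ge4/\alpha$, then*
$$t^2|\dot x(t)|^2\le8\operatorname{dist}\Big(z(0)+\frac{\dot z(0)}\alpha,\,S\Big)^2+\frac{24}{\alpha^2}E(0).$$

(iii) *If $S\ne\emptyset$, then $|\dot x(t)|+|g(t)|=o(1/t)$ as $t\to+\infty$.*

*Proof.* (i) Take $w=0$ in (16), noting that $\Phi^*(0)=-\inf\Phi$. For $\tau\ge2$, both $G$ and $K'$ lie in $[0,\theta/\tau]\subset[0,\frac12]$. Hence $G+(G-K')^2/(1-G)\le2\theta/\tau$, and
$$|\dot x(s)|^2\le\frac2\tau\big(\Phi(x(t))-\inf\Phi+\theta|v(t)|^2\big)\le\frac{4E(t)}\tau .$$

(ii) The decay of $E$ is obtained by the usual anchoring argument (see Alvarez, 2000, for the heavy ball). By (2), $\dot E=-\theta|v|^2-\beta|g|^2$. Let $x^*\in S$ and $u=z+v=x+\theta v$, so that $\dot u=-g$. Then
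$$\frac d{dt}\,\frac12|u-x^*|^2\le-\big(\Phi(x)-\inf\Phi\big)+\theta\langle\dot v+v,v\rangle .$$
It follows that the nonnegative function
$$L=\frac12|u-x^*|^2+\frac32E-\frac\theta2|v|^2$$
satisfies $\dot L\le-E$. Thus $\int_0^\infty E\le L(0)$. Since $E$ is nonincreasing, $tE(t)\le L(0)$ and $tE(t)\to0$. By (i), for $t\ge4$,
$$t^2|\dot x(t)|^2\le8tE(t/2)\le16L(0), \tag{17}$$
which gives (ii).

(iii) The first inequality in (17) shows that $\dot x=o(1/t)$. If $\beta>0$, the equation $\beta\dot v+v=\dot x$ gives $v=o(1/t)$. Hence $\beta g=\theta v-\dot x=o(1/t)$.

If $\beta=0$, then $u$ and $v$ are bounded, and so is $x$. The Lipschitz continuity of $\nabla\Phi$ on bounded sets gives $\sup_{t\le r\le t+1}|g(r)-g(t)|=o(1/t)$. On the other hand,
$$\int_t^{t+1}g=\dot x(t)-\dot x(t+1)-\int_t^{t+1}\dot x=o(1/t).$$
Hence $g(t)=o(1/t)$. ∎

The rate in (iii) cannot be improved, even for a single quadratic function.

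PROPOSITION 4.2 *Let $\alpha>0$, $0\le\alpha\beta<1$, $H=\ell^2$ and $\Phi(x)=\frac12\sum_{n\ge1}x_n^2/n$. For every positive function $\varepsilon$ tending to $0$ at infinity, some trajectory released from rest satisfies*
$$\limsup_{t\to+\infty}\frac{t\,|\dot x(t)|}{\varepsilon(t)}=+\infty.$$

*Proof.* For trajectories released from rest, the map $R_n:x_0\mapsto n\dot x(n)$ is linear and bounded. In the $n$-th coordinate, the characteristic equation is $\sigma^2+(1+\beta/n)\sigma+1/n=0$. Its roots are $\sigma_1=-1/n+O(n^{-2})$ and $\sigma_2=-1+O(1/n)$. For large $n$, the $n$-th basis vector is an eigenvector of $R_n$ with eigenvalue
$$\frac{(1+\beta\sigma_1)e^{n\sigma_1}-(1+\beta\sigma_2)e^{n\sigma_2}}{\sigma_2-\sigma_1}\longrightarrow-\frac1e .$$
Hence $\|R_n\|/\varepsilon(n)\to+\infty$, and the Banach–Steinhaus theorem applies. ∎

Finally, we drop the assumption that $\Phi$ is bounded from below. For contractions, the description of the asymptotic drift by an element of least norm goes back to Pazy (1971). The next result has the same form, although the contraction property is not available here.

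THEOREM 4.2 (asymptotic velocity) *Assume $(\mathcal H)$ and $\alpha\beta<1$. Let $g_*$ be the element of least norm of the closed convex set $C=\overline{\operatorname{dom}\Phi^*}$. Then every trajectory satisfies $\dot x(t)\to-g_*/\alpha$ strongly as $t\to+\infty$. If $\beta>0$, then also $g(t)\to g_*$ strongly.*

*Proof.* Take $t=0$ in (16) and let $s\to+\infty$. Since $K\to1$ and $G,K'\to0$, we get $\limsup|\dot x(s)|\le|w|$ for every $w\in\operatorname{dom}\Phi^*$. Thus $\limsup|\dot x(s)|\le|g_*|$.

Integrating (2) gives
$$\dot x(t)=\theta e^{-t}v(0)-K(t)\bar g(t),\qquad \bar g(t)=\frac1{K(t)}\Big(\beta g(t)+\theta\int_0^te^{r-t}g(r)\,dr\Big).$$
Subgradients of $\Phi$ belong to $\operatorname{dom}\Phi^*$, and $K=\beta+\theta q$. So $\bar g(t)$ is an average of points of $C$, and lies in $C$. By the characterization of the projection of $0$ onto $C$,
$$|\bar g(t)-g_*|^2\le|\bar g(t)|^2-|g_*|^2 .$$
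As $\limsup|\bar g(t)|\le|g_*|$, we obtain $\bar g\to g_*$, and hence $\dot x\to-g_*$.

If $\beta>0$, the equation $\beta\dot v+v=\dot x$ gives $v\to-g_*$. Therefore $\beta g=\theta v-\dot x\to\beta g_*$. ∎

REMARKS. 1. Theorem 4.1(i) converts any decay estimate for the energy into one for the speed. If a growth condition on $\Phi$ gives $E(t)=O(t^{-r})$, then $|\dot x(t)|=O(t^{-(r+1)/2})$. For (HBF), bounding the kinetic energy by $E$ gives only $O(t^{-r/2})$.

2. The bounds of Theorem 3.1 and Theorem 4.1(i), (ii) involve neither the dimension nor a Lipschitz constant of $\nabla\Phi$, and they remain uniform as $\beta\to0$. This suggests looking for an analogue of (10) for inertial proximal algorithms. We have not addressed that question.
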